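# The Critical Depth of Neural Networks for Sobolev Approximation on Unbounded Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow neural networks approximate Barron functions on $\mathbb R^d$ at the rate $N^{-1/2}$ in Sobolev norms with a sufficiently decaying weight. We determine what it costs to weaken or remove this weight. For the tanh, logistic, arctan, sech and Gaussian activations, we prove that a nonzero network in $L^p(\mathbb R^d)$ with $L\ge2$ hidden layers has at least $\frac12\, 2^{d^{1/(L-1)}}$ neurons, whatever its parameters and skip connections. Smaller networks therefore approximate no target better than the zero function does. Conversely, we show that this factor is the only superpolynomial cost of the rate $N^{-1/2}$ in the unweighted space $W^{\ell,p}(\mathbb R^d)$, for targets in a localized Barron space. The depth at which the curse of dimensionality disappears is thus $(1+o(1))\log d/\log\log d$. For the weight $\langle x\rangle^{-u}$ with $up\le d$, the same bounds hold with $d$ replaced by approximately $d-up$ in the exponent.

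## 1 Introduction

Many high-dimensional problems of scientific computing are posed on the whole space. The electronic Schrödinger equation is a prominent example: a trial function has an energy only if it belongs to $H^1(\mathbb R^d)$. Neural solvers commonly enforce this by multiplying a tanh network by a decaying envelope (Pfau et al., 2020). Their use in high dimensions is motivated by results in the tradition of Barron (1993), which give the rate $N^{-1/2}$ for $N$ neurons, but which measure the error on a bounded set.

Abdeljawad and Dittrich (2024), who name the Schrödinger problem as a motivation, carried this rate over to $\mathbb R^d$. For targets in the spectral Barron space $\mathcal B_{\ell+r}$, $r>1$, they obtain it in $W^{\ell,p}(\langle\cdot\rangle^{-u};\mathbb R^d)$ provided that $(u-r)p>d$. Related weighted rates are due to Neufeld and Schmocker (2024). The condition on $u$ gives $\mathbb R^d$ finite measure, and so it excludes the norm of the motivating problem. This leaves the question of whether networks still avoid the curse of dimensionality when the measure is infinite.

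One hidden layer is not enough. Wang and Qu (2022) show that shallow networks with the usual activations represent no nonzero function in $L^p(\mathbb R^d)$ for $d\ge2$, although uniform approximation on $\mathbb R^d$ remains possible (van Nuland, 2024). Positive results have relied on building blocks that are localized by construction. Two ReLU layers with $2d+1$ neurons produce a compactly supported tent function, which leads to density (Wang and Qu, 2022) and to dimension-dependent rates (Nguyen et al., 2026). Abdeljawad and Cordero (2025) obtain the rate $N^{-1/2}$ in unweighted Sobolev norms for units that are multiplied by a $d$-dimensional window. We are not aware of an earlier superpolynomial lower bound on the size that a deep network needs in order to localize itself.

This question differs from the usual depth separation problem, where one constructs a particular hard target, often together with a distribution (Eldan and Shamir, 2016; Gonon et al., 2023). In that setting Safran (2026) has separated all consecutive depths of ReLU networks exponentially. Here the norm is prescribed, and the lower bound applies to every nonzero target.

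### 1.1 Contributions and Discussion

We answer the question at every depth for the *admissible* activations of Definition 7. These include tanh, the logistic function, arctan, sech and the Gaussian. Let $\mathcal N_{L,N}$ denote the networks with at most $L$ hidden layers and at most $N$ hidden neurons in total. Parameters are unrestricted and skip connections are allowed.

We state the unweighted cases here. The first is a special case of Theorem 13.

**Theorem 1 (Integrability Threshold).** *Let $\varrho$ be admissible, $L\ge2$, $\ell\in\mathbb Z_+$ and $1\le p<\infty$. If $N<\frac12\,2^{d^{1/(L-1)}}$, then $\mathcal N_{L,N}\cap L^p(\mathbb R^d)=\{0\}$, and hence*
$$\inf_{F\in\mathcal N_{L,N}}\|f-F\|_{W^{\ell,p}(\mathbb R^d)}=\|f\|_{W^{\ell,p}(\mathbb R^d)}\qquad\text{for every }f\in W^{\ell,p}(\mathbb R^d).$$
*If $N\ge 6d\,2^{d^{1/(L-1)}}$, then $\mathcal N_{L,N}$ contains a nonzero element of $W^{\ell,p}(\mathbb R^d)$.*

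Above the threshold, Barron's rate returns. Let $\Phi_d(x)=e^{-|x|^2/2}$. The space $\mathcal B^d_s$ of Definition 5 consists of superpositions of translated and modulated copies of $\Phi_d$. It contains all Schwartz functions and all products of $\Phi_d$ with a function in $\mathcal B_s$. Theorem 16 gives the following.

**Theorem 2 (Approximation without Weight).** *Let $\varrho$ be admissible, $L\ge2$, $\ell\in\mathbb Z_+$ and $2\le p<\infty$. For all $f\in\mathcal B^d_{\ell+1}$ and $N\ge1$,*
$$\inf_{F\in\mathcal N_{L,N}}\|f-F\|_{W^{\ell,p}(\mathbb R^d)}\le C\,d^{\frac52+\frac\ell p}\left(\frac{2^{d^{1/(L-1)}}}{N}\right)^{1/2}\|\Phi_d\|_{L^p}\,\|f\|_{\mathcal B^d_{\ell+1}},$$
*where $C$ depends only on $\varrho,\ell,p$.*

The factor $\|\Phi_d\|_{L^p}$ normalizes the building blocks and cancels in the following relative error bound.

**Corollary 3 (Critical Depth).** *In the setting of Theorem 2, let $N_L(\varepsilon)$ be the least $N$ for which $\mathcal N_{L,N}$ approximates $\Phi_d$ in $W^{\ell,p}(\mathbb R^d)$ with relative error $\varepsilon\in(0,1)$. Then*
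$$\tfrac12\,2^{d^{1/(L-1)}}\le N_L(\varepsilon)\le C\,d^{8+\ell}\,2^{d^{1/(L-1)}}\varepsilon^{-2}.$$
*For fixed $\varepsilon$ and $L=L(d)$, this number is polynomially bounded in $d$ if and only if $d^{1/(L-1)}=O(\log d)$. In particular, $L\ge1+\log d/\log\log d$ suffices, whereas $L\le c\log d/\log\log d$ with $c<1$ does not.*

Thus no fixed depth approximates even a Gaussian with polynomially many neurons. Below the threshold, a network without an envelope cannot represent any normalizable wave function.

The main new step is Lemma 11. It shows that a network of small size and depth contains a neuron that no other neuron can cancel at infinity, simultaneously in all directions of a subspace of small codimension. For the upper bounds we adapt the product networks of Lin et al. (2017) and Rolnick and Tegmark (2018). The latter authors conjecture that their construction is optimal for multiplication on a cube. That is a different problem, which we do not address.

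Our lower bound uses the infinite measure in an essential way. It therefore does not meet the circuit complexity barriers of Vardi and Shamir (2020). We make no claim that the polynomial factors or the power of $\varepsilon$ are optimal.

## 2 Preliminaries

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, so that $\langle x+y\rangle^2\le2\langle x\rangle^2\langle y\rangle^2$. On the line, we use the Fourier transform $\hat\psi(\zeta)=\int\psi(t)e^{-i\zeta t}\,dt$. The letter $C$ denotes constants that depend only on $\varrho,\ell,p$. They never depend on $d,u,L$ or $N$.

### 2.1 Weighted Function Spaces

**Definition 4 (Weighted Spaces and Defect).** Let $1\le p<\infty$ and $0\le up\le d$. The space $W^{\ell,p}_u=W^{\ell,p}(\langle\cdot\rangle^{-u};\mathbb R^d)$ has the norm
$$\|f\|_{W^{\ell,p}_u}=\Big(\sum_{|\alpha|\le\ell}\|\langle\cdot\rangle^{-u}\partial^\alpha f\|_{L^p(\mathbb R^d)}^p\Big)^{1/p},$$
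and $L^p_u=W^{0,p}_u$. The *defect* of the weight and the associated threshold are
$$D=d+1-\lceil\max\{1,up\}\rceil,\qquad \Gamma_L=2^{D^{1/(L-1)}}.$$

The defect is the least codimension of a subspace whose unit neighborhood has finite measure with respect to $\langle x\rangle^{-up}dx$. We have $1\le D\le d$, and $D=d$ for $u=0$.

**Definition 5 (Localized Barron Space).** Let $\phi(t)=e^{-t^2/2}$, $1\le m\le d$, and $\Phi_m(x)=\prod_{i\le m}\phi(x_i)$ for $x\in\mathbb R^d$. For $s\ge0$, a real function $f$ belongs to $\mathcal B^m_s$ if
$$f(x)=\int e^{i\xi\cdot(x-y)}\,\Phi_m(x-y)\,d\mu(y,\xi)\tag{1}$$
for a complex measure $\mu$ on $(\mathbb R^m\times\{0\})\times\mathbb R^d$ with $\int\langle\xi\rangle^s\,d|\mu|<\infty$. The norm of $f$ is the infimum of these integrals.

Without the window, (1) is the Fourier representation that underlies the spectral Barron space. For $m=d$ it is the atomic description of the modulation space $M^1$ with weight $\langle\xi\rangle^s$ (Gröchenig, 2001). Clearly $\|\Phi_m\|_{\mathcal B^m_s}\le1$.

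### 2.2 Networks and Activation Functions

**Definition 6 (Networks).** A function $F$ belongs to $\mathcal N_{L,N}$ if there are at most $N$ *preactivations* $h_i$, each assigned to a layer in $\{1,\dots,L\}$, such that
$$h_i(x)=w_i\cdot x+b_i+\sum_{j}a_{ij}\varrho(h_j(x)),\qquad F(x)=w\cdot x+b+\sum_j a_j\varrho(h_j(x)).$$
Here $a_{ij}=0$ unless $h_j$ lies in an earlier layer than $h_i$. A *network* is an element of some $\mathcal N_{L,N}$.

The networks constructed for our upper bounds will not use skip connections.

**Definition 7 (Admissible Activations).** An activation $\varrho$ is *admissible* if it has one of the following forms:

1. $\varrho(t)=R(e^t)$, where $R$ is a real rational function that is bounded on $(0,\infty)$, and either $R(0)\ne R(\infty)$ or $\int(\varrho-R(0))\ne0$;
2. $\varrho(t)=e^{-t^2}$;
3. $\varrho(t)=\arctan t$.

Let $\mathcal P$ be the real span of the functions $t\mapsto\varrho(at+b)$ with $a,b\in\mathbb R$, and let $\mathcal P_0=\{G\in\mathcal P:G(0)=0\}$. All elements of $\mathcal P$ are real analytic and have finite limits at $\pm\infty$.

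We fix a function $\psi\in\mathcal P$, made of at most four neurons and a constant, such that
$$|\psi^{(j)}(t)|\le C_j\langle t\rangle^{-4}\quad(j\ge0),\qquad |\hat\psi|\ge\tfrac12\ \text{ on }[-2,2].\tag{2}$$
It suffices to find a function with this decay and nonzero integral, since a dilation and a scalar factor then give the second condition. In case 1 take $\varrho(t+1)-\varrho(t-1)$ or $\varrho-R(0)$, respectively. In case 2 take $\varrho$. In case 3 put $\Delta(t)=\varrho(t+1)-\varrho(t-1)=\arctan(2/t^2)$ and take $4\Delta(2t)-\Delta(t)$, whose integral is $2\pi$.

### 2.3 The Ax–Schanuel Theorem

Let $y_1,\dots,y_n$ be complex-valued real analytic functions on $\mathbb R^d$ such that no nontrivial rational linear combination of them is constant. Write $y=(y_i)$ and $e^y=(e^{y_i})$. Theorem 3 of Ax (1971), applied in the fraction field of the analytic functions, states that
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y,e^y)\ge n+\operatorname{rank}(\partial y_i/\partial x_j).$$
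We use it in the following form.

**Proposition 8.** *Under these assumptions, $\mathbb C(x,y,e^y)$ has transcendence degree at least $n$ over $\mathbb C(x)$.*

*Proof.* Let the rank be $d-s$. Append $s$ coordinate functions to $y$ so that the rank becomes $d$. The enlarged family is still independent modulo constants, so Ax's theorem gives transcendence degree at least $n+s+d$ over $\mathbb C$. Removing the $s$ new exponentials leaves at least $n+d$. ∎

### 2.4 Maurey Approximation

We need Maurey's sampling argument (Pisier, 1981) for random elements that are not uniformly bounded.

**Proposition 9.** *Let $2\le p<\infty$, and let $X_1,\dots,X_n$ be independent copies of a random element $X$ of a weighted Sobolev space with exponent $p$. If $\mathbb E\|X\|^p<\infty$, then*
$$\Big(\mathbb E\Big\|\mathbb EX-\frac1n\sum_{i=1}^nX_i\Big\|^p\Big)^{1/p}\le C_p\,n^{-1/2}\,(\mathbb E\|X\|^p)^{1/p}.$$

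*Proof.* For real random variables, this follows from the Marcinkiewicz–Zygmund inequality. Apply the $p$-th power of the scalar bound to $\partial^\alpha X(x)$, integrate against the weight, and sum over $\alpha$. ∎

## 3 Integrability Results for Deep Networks

A network can lie in $L^p_u$ only if its neurons cancel at infinity in many directions. We first show that only equivalent neurons can cancel. We then find a neuron that remains inequivalent to all others along a large subspace. Finally, we construct networks that attain the resulting bound.

### 3.1 Independence of Neurons

Two nonconstant functions are *equivalent*, written $h\sim h'$, if $h'=ah+b$ for real numbers $a\ne0$ and $b$. For tanh, independence statements of the following kind go back to Fefferman (1994) and Vlačić and Bölcskei (2021), who study complex singularities. We give an algebraic proof for all admissible activations.

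**Lemma 10 (Independence).** *Let $h_1,\dots,h_M$ be nonconstant, pairwise inequivalent networks, and let $G_1,\dots,G_M\in\mathcal P$. If $\sum_kG_k(h_k)$ is constant, then every $G_k$ is constant.*

*Proof.* Write $G_k(t)=c_k+\sum_ic_{ki}\varrho(a_{ki}t+b_{ki})$ with $a_{ki}\ne0$, and put $g_{ki}=a_{ki}h_k+b_{ki}$. Let $\mathcal A$ be the finite set consisting of $0$, the $h_k$, the $g_{ki}$, and all preactivations in fixed representations of the $h_k$. Every element of $\mathcal A$ is an affine function of $x$ plus a linear combination of functions $\varrho(g)$ with $g\in\mathcal A$.

For $g\in\mathcal A$, set $\theta_g=g$, $\theta_g=-g^2$, or $\theta_g=2i\arctan g$ in the three cases of Definition 7. Modulo constants, the $\theta_g$ generate a finitely generated torsion-free abelian group, which is therefore free. Choose integer combinations $y_1,\dots,y_n$ of the $\theta_g$ that represent a basis. Then Proposition 8 applies to $y$, and
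$$\theta_g=\lambda_g\cdot y+\beta_g,\qquad\lambda_g\in\mathbb Z^n,\quad\beta_g\text{ constant}.$$
Put $Y=e^y$. In the first two cases, $y$ and $\beta_g$ are real.

*Case 1: $\varrho(t)=R(e^t)$.* We have $\varrho(g)=R(e^{\beta_g}Y^{\lambda_g})$. Hence all elements of $\mathcal A$, and all $y_i$, lie in $\mathbb C(x,Y)$. By Proposition 8, the $Y_i$ are algebraically independent. The assumed relation is a rational identity in $Y$, so it remains true when $Y$ is replaced by any vector with positive entries. Thus
$$\sum_{k,i}c_{ki}\,\varrho(\lambda_{g_{ki}}\cdot z+\beta_{g_{ki}})$$
does not depend on $z\in\mathbb R^n$.

Let $\Lambda$ be a linear functional on the real span of $\mathcal A\cup\{1\}$ with $\Lambda(1)=1$. Taking $z_i=\Lambda(y_i)$ shows that $\sum_kG_k(\Lambda(h_k))$ does not depend on $\Lambda$. This is a relation between ordinary ridge functions of $\Lambda$, and we treat it as in Diaconis and Shahshahani (1984).

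Fix $k$. For each $j\ne k$, inequivalence provides a functional $\Lambda_j$ with $\Lambda_j(1)=\Lambda_j(h_j)=0$ and $\Lambda_j(h_k)=1$. Differentiating in all these directions shows that $G_k^{(M-1)}(\Lambda(h_k))$ is constant. Since $\Lambda(h_k)$ takes every real value, $G_k$ is a polynomial. It is bounded and hence constant.

In the remaining cases $\varrho$ is even or odd. We may therefore assume that $a_{ki}>0$ and that, for each $k$, the pairs $(a_{ki},b_{ki})$ are distinct. The $g_{ki}$ are then nonconstant and distinct up to sign. Renumber them as $g_1,\dots,g_J$. It suffices to show that $1,\varrho(g_1),\dots,\varrho(g_J)$ are linearly independent.

*Case 2: $\varrho(t)=e^{-t^2}$.* Now $\varrho(g)=e^{\beta_g}Y^{\lambda_g}$, so $\mathcal A$ and the $y_i$ lie in the ring $\mathbb C[x,Y^{\pm1}]$. By Proposition 8, this is a Laurent polynomial ring over $\mathbb C[x]$. Its units are the monomials $cY^\lambda$ with $c\in\mathbb C\setminus\{0\}$. The vectors $\lambda_{g_j}$ are nonzero, and we must show that they are distinct.

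Otherwise $g^2-\tilde g^2$ is constant for two of the $g_j$. The constant is nonzero because $g\ne\pm\tilde g$, so $g+\tilde g$ and $g-\tilde g$ are units. Each of them is also an affine function plus a combination of the monomials $Y^{\lambda_a}$, $a\in\mathcal A$. Comparing coefficients, and recalling that $0\in\mathcal A$, we get
$$g+\tilde g=c_1e^{-a^2},\qquad g-\tilde g=c_2e^{-\tilde a^2}\qquad\text{with }a,\tilde a\in\mathcal A.$$
Consequently $a^2+\tilde a^2$ is constant. If it is zero, then $a=\tilde a=0$. If not, then $a+i\tilde a$ is a unit. It has constant argument, because $Y^\lambda>0$, and it has constant modulus. In both cases $a$ and $\tilde a$ are constant. Then $g$ is constant, a contradiction.

*Case 3: $\varrho=\arctan$.* Every $g\in\mathcal A$ is a polynomial of degree at most one in $(x,y)$, and $e^{\theta_g}=(1+ig)/(1-ig)$. Hence $Y_i\in\mathbb C(x,y)$, and Proposition 8 shows that $\mathbb C[x,y]$ is a polynomial ring in $d+n$ variables.

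A linear dependence would make the integer vectors $\lambda_{g_j}$ linearly dependent over $\mathbb R$, and hence over $\mathbb Z$. Exponentiation would then give
$$\prod_j\Big(\frac{1+ig_j}{1-ig_j}\Big)^{n_j}=\text{const}$$
with integers $n_j$ that are not all zero. The $2J$ polynomials $1\pm ig_j$ have degree one, and no two of them are proportional. Indeed, suppose that $1+i\tilde g=(\alpha+i\beta)(1+ig)$ with $\alpha,\beta\in\mathbb R$ and nonconstant real-valued $g,\tilde g$. The real part reads $1=\alpha-\beta g$, which forces $\beta=0$, $\alpha=1$ and $\tilde g=g$. The product relation therefore contradicts unique factorization. ∎

### 3.2 Isolation of a Neuron at Infinity

Fix $F\in\mathcal N_{L,N}$ with $N\ge1$. Discard its constant preactivations. From each equivalence class of the remaining ones, keep a single representative in the earliest possible layer. This gives a set $\mathcal H$ of at most $N$ pairwise inequivalent functions. For each $h\in\mathcal H$, and for $h=F$, fix a representation
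$$h(x)=w_h\cdot x+B_h(x),\qquad B_h=b_h+\sum_{g\in\mathcal H}G_{h,g}(g),\qquad G_{h,g}\in\mathcal P_0.\tag{3}$$
For $h\in\mathcal H$, only functions $g$ from earlier layers than $h$ occur in the sum.

Let $v\in\mathbb R^d$. For a function of the form
$$B=b+\sum_{g\in T}G_g(g),\qquad T\subseteq\mathcal H,\quad G_g\in\mathcal P_0,\tag{4}$$
we define $B^v(x)=\lim_{t\to\infty}B(x+tv)$. We also set $h^v(x)=w_h\cdot x+B_h^v(x)$.

By induction over the layers, the limits $B^v$ exist and are bounded networks. Indeed, if $w_g\cdot v=0$, then $G(g(x+tv))\to G(g^v(x))$. If $w_g\cdot v\ne0$, then the limit is the constant $G(\pm\infty)$, with the sign of $w_g\cdot v$.

We call $g$ *alive along $v$* if $w_g\cdot v=0$ and $g^v$ is not constant. Thus
$$B^v=\text{const}+\sum_{g\in T\text{ alive along }v}G_g(g^v).$$
We call $g\in T$ *isolated in $T$ along $v$* if it is alive and no other alive $\tilde g\in T$ satisfies $\tilde g^v\sim g^v$. Grouping the last sum by equivalence classes and applying Lemma 10 gives, for $B$ as in (4),
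$$g\text{ isolated in }T\text{ along }v,\quad G_g\ne0\quad\Longrightarrow\quad B^v\text{ is not constant}.\tag{5}$$

The next proof uses the familiar halving argument by which one of $N$ distinct vectors can be singled out using $\log_2N$ coordinates (see, e.g., Kushilevitz et al., 1996). Here each coordinate is supplied by an isolated neuron of an earlier layer.

**Lemma 11 (Isolation).** *Put $q=1+\lfloor\log_2N\rfloor$. Let $T\subseteq\mathcal H$ be nonempty and contained in the first $j$ layers. Then there are $h\in T$ and a subspace $V\subseteq\mathbb R^d$ of codimension at most $q^{j-1}$ such that $h$ is isolated in $T$ along every $v\in V$.*

*Proof.* For $j=1$, all elements of $T$ are affine and satisfy $h^v=h$. Any $h\in T$ works with $V=w_h^\perp$. Now let $j\ge2$, and assume the statement for $j-1$.

*Step 1: Fixing the scale.* We construct a nonempty set $S_0\subseteq T$, nonzero scalars $(c_h)_{h\in S_0}$, and a subspace $V_0$ of codimension at most $q^{j-2}$. The vector $c_hw_h$ will be the same for all $h\in S_0$, and for all $h\in S_0$ and $v\in V_0$ the following will hold:

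- **(a)** $h$ is alive along $v$.
- **(b)** If $\tilde h\in T$ is alive along $v$ and $\tilde h^v\sim h^v$, then $\tilde h\in S_0$ and $c_hh^v-c_{\tilde h}\tilde h^v$ is constant.

Suppose first that some element of $T$ has a linear part $w\ne0$. Let $S_0$ consist of those $h\in T$ for which $w_h$ is a nonzero multiple of $w$. Define $c_h$ by $c_hw_h=w$, and put $V_0=w^\perp$. Since $B_h^v$ is bounded, (a) holds. For the same reason, $\tilde h^v=ah^v+b$ implies $w_{\tilde h}=aw_h$, which gives (b).

Suppose next that $w_h=0$ for all $h\in T$. The set
$$T_0=\{g\in\mathcal H:G_{h,g}\ne0\text{ for some }h\in T\}$$
is nonempty and lies in the first $j-1$ layers. By induction, some $g_0$ is isolated in $T_0$ along all vectors of a subspace $V_0$ of codimension at most $q^{j-2}$. Choose a nonzero function $G$ among the $G_{h,g_0}$, $h\in T$. Let $S_0$ consist of those $h\in T$ for which $G_{h,g_0}$ is a nonzero multiple of $G$, and define $c_h$ by $c_hG_{h,g_0}=G$. Then (5) gives (a). If $\tilde h^v=ah^v+b$, then (5), applied to $\tilde h-ah$, forces $G_{\tilde h,g_0}=aG_{h,g_0}$. This gives (b).

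*Step 2: Halving.* Suppose that $S_{i-1}\subseteq S_0$ has at least two elements. Define
$$T_i=\{g\in\mathcal H:\text{ the map }h\mapsto c_hG_{h,g}\text{ is not constant on }S_{i-1}\}.$$
For $h,\tilde h\in S_{i-1}$ the linear parts cancel, so (3) yields
$$c_hh-c_{\tilde h}\tilde h=\text{const}+\sum_{g\in T_i}\big(c_hG_{h,g}-c_{\tilde h}G_{\tilde h,g}\big)(g).\tag{6}$$
Distinct elements of $\mathcal H$ are inequivalent, so $T_i$ is nonempty. It lies in the first $j-1$ layers. By induction, some $g_i$ is isolated in $T_i$ along all vectors of a subspace $V_i$ of codimension at most $q^{j-2}$.

Partition $S_{i-1}$ according to the function $c_hG_{h,g_i}\in\mathcal P_0$. There are at least two nonempty classes. Let $S_i$ be a smallest one, so that $1\le|S_i|\le|S_{i-1}|/2$. By (5) and (6),
$$c_hh^v-c_{\tilde h}\tilde h^v\ \text{ is not constant for }h\in S_i,\ \tilde h\in S_{i-1}\setminus S_i,\ v\in V_i.\tag{7}$$

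*Step 3: Conclusion.* After $n\le\lfloor\log_2N\rfloor$ steps we reach a singleton $S_n=\{h\}$. The subspace $V=V_0\cap\dots\cap V_n$ has codimension at most $(n+1)q^{j-2}\le q^{j-1}$.

Let $v\in V$. By (a), $h$ is alive. Suppose that another alive $\tilde h\in T$ satisfies $\tilde h^v\sim h^v$. By (b), it lies in $S_0$, and $c_hh^v-c_{\tilde h}\tilde h^v$ is constant. But $\tilde h\in S_{i-1}\setminus S_i$ for some $i$, which contradicts (7). ∎

### 3.3 The Integrability Threshold

For the converse we use the finite difference multiplication of Lin et al. (2017), arranged in a tree as in Rolnick and Tegmark (2018). On $\mathbb R^d$, a small additive error need not be integrable. What matters here is that the error of this construction is multiplicative.

**Lemma 12 (Products).** *Let $A_1,\dots,A_n\in W^{\ell,\infty}(\mathbb R^d)$ be networks with one hidden layer and $N_1$ neurons in total, and suppose that $P=A_1\cdots A_n\in W^{\ell,p}_u$. Let $k\ge2$ be an integer with $k^{L-1}\ge n$. Then $P$ is a limit in $W^{\ell,p}_u$ of elements of $\mathcal N_{L,\,N_1+2n2^k}$.*

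*Proof.* Since $\varrho$ is not a polynomial, for each $j\ge1$ there is $b_j$ with $\varrho^{(j)}(b_j)\ne0$. For $z\in\mathbb R^j$ and $\delta>0$, the fundamental theorem of calculus gives
$$\frac1{\delta^j\varrho^{(j)}(b_j)}\sum_{S\subseteq\{1,\dots,j\}}(-1)^{j-|S|}\varrho\Big(b_j+\delta\sum_{i\in S}z_i\Big)=z_1\cdots z_j\,Q_j(\delta z),$$
where
$$Q_j(z)=\frac1{\varrho^{(j)}(b_j)}\int_{[0,1]^j}\varrho^{(j)}(b_j+\tau\cdot z)\,d\tau .$$
The left side is a gate with $2^j$ neurons. The function $Q_j$ is smooth and $Q_j(0)=1$. Hence $Q_j(\delta z(\cdot))\to1$ in $W^{\ell,\infty}$ as $\delta\to0$, uniformly over inputs $z(\cdot)$ in bounded subsets of $W^{\ell,\infty}$.

Split the factors into $\lceil n/k\rceil$ groups of at most $k$ elements and apply one gate to each group. Repeat this until one output remains. This takes $I=\lceil\log_kn\rceil\le L-1$ further layers and $\sum_{i=1}^I\lceil n/k^i\rceil\le2n$ gates.

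By induction over the layers, the output is $P\,Q_\delta$ with $Q_\delta\to1$ in $W^{\ell,\infty}$. The Leibniz rule then gives $PQ_\delta\to P$ in $W^{\ell,p}_u$. ∎

**Theorem 13 (General Integrability Threshold).** *Let $\varrho$ be admissible, $L\ge2$, $N\ge1$, $\ell\in\mathbb Z_+$, $1\le p<\infty$ and $0\le up\le d$.*

*(i) If $\mathcal N_{L,N}$ contains a nonzero element of $L^p_u$, then $(1+\lfloor\log_2N\rfloor)^{L-1}\ge D$. In particular, $N\ge\Gamma_L/2$.*

*(ii) If $N\ge6D\,\Gamma_L$, then $\mathcal N_{L,N}$ contains a nonzero element of $W^{\ell,p}_u$.*

*Proof.* (i) Let $0\ne F\in\mathcal N_{L,N}\cap L^p_u$. Since $up\le d$, every half-space has infinite weighted measure. Thus $F$ is not constant, and $w_F=0$ in (3).

Apply Lemma 11 to the nonempty set $\{g:G_{F,g}\ne0\}$. By (5), there is a subspace $V$ of codimension at most $q^{L-1}$ such that $F^v$ is nonconstant for every $v\in V$. Each of these functions $F^v$ is analytic, and hence nonzero almost everywhere.

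Suppose that $q^{L-1}<D$. Then $n=\dim V\ge d-D+1\ge\max\{1,up\}$. By Fubini's theorem, for almost every $x$ we have $F^v(x)\ne0$ for almost every unit vector $v\in V$. For each such pair,
$$\int_0^\infty|F(x+tv)|^p\langle x+tv\rangle^{-up}\,t^{n-1}\,dt=\infty,$$
because $F(x+tv)\to F^v(x)$ and $n\ge up$. Polar coordinates in $V$ show that $|F|^p\langle\cdot\rangle^{-up}$ has infinite integral over almost every translate of $V$. This contradicts $F\in L^p_u$. Therefore $q\ge D^{1/(L-1)}$, and $N\ge2^{q-1}\ge\Gamma_L/2$.

(ii) Either $D=d$ or $up>d-D$. In both cases, (2) shows that the nonzero function $\prod_{i\le D}\psi(x_i)$ belongs to $W^{\ell,p}_u$. Apply Lemma 12 with $n=D$ and $k=\max\{2,\lceil D^{1/(L-1)}\rceil\}$. The approximants are eventually nonzero, and they have at most $4D+4D\Gamma_L\le6D\Gamma_L$ neurons. ∎

Theorem 1 is the case $u=0$, since a network at finite distance from $f$ must lie in $L^p$. The proof of (i) also shows that a nonzero network that merely tends to zero at infinity has at least $\frac12\,2^{d^{1/(L-1)}}$ neurons, because $V$ must then be $\{0\}$.

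**Remark 14 (The roles of the domain and the activation).** Let $\varrho=\tanh$ and $A_i=\frac12(\tanh(Kx_i)-\tanh(K(x_i-1)))$. As $K\to\infty$, the product of the $A_i$ tends to $\chi_{[0,1]^d}$ in $L^p(\mathbb R^d)$. Hence
$$\operatorname{dist}_{L^p(\mathbb R^d)}\big(\chi_{[0,1]^d},\mathcal N_{L,N}\big)=\begin{cases}1,&N<\frac12\,2^{d^{1/(L-1)}},\\[2pt] 0,&N\ge6d\,2^{d^{1/(L-1)}}.\end{cases}$$
On any bounded domain, the distance is already zero for $L=2$ and $N=2d+1$, as the networks $\frac12+\frac12\tanh\big(K(\sum_iA_i-d+\frac12)\big)$ show. With ReLU, the networks $\big(1-K\sum_i[(x_i-1)_++(-x_i)_+]\big)_+$ achieve this on all of $\mathbb R^d$ with the same size.

Smoothness and decay of $\varrho$ alone do not imply the lower bound. If $\varrho\in C_c^\infty(-1,1)$ and $0\le\varrho\le\varrho(0)=1$, then $\varrho(\sum_i\varrho(x_i)-d)$ is nonzero, has compact support, and uses only $d+1$ neurons.

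## 4 Approximation of Localized Barron Spaces

In this section, $\varrho$ is admissible, $L\ge2$, $\ell\in\mathbb Z_+$, $2\le p<\infty$ and $0\le up\le d$. We localize in
$$m=\min\{d,\lceil d-up+2p+1\rceil\}$$
coordinates and leave the others to the weight. Write $x=(x',x'')\in\mathbb R^m\times\mathbb R^{d-m}$ and $\nu=up-(d-m)$. Directly from the definitions,
$$m\le D+2p+2,\qquad0\le\nu<2p+2,\qquad\nu\ge2p+1\ \text{ if }m<d.\tag{8}$$
The normalizing factor for the window is
$$\kappa=\|\phi\|_{L^p(\mathbb R)}^m\,\|\langle\cdot\rangle^{-u}\|_{L^p(\mathbb R^{d-m})},$$
where the second factor is $1$ if $m=d$. For $u=0$ we have $m=D=d$ and $\kappa=\|\Phi_d\|_{L^p}$.

### 4.1 The Approximation Rate

Losing a constant factor in each coordinate would cost a factor exponential in $m$. We avoid this with random windows that are unbiased and have almost the same norm as $\phi$. For functions on the line, let $\|U\|_*$ be the norm of $W^{\ell,p}(\langle\cdot\rangle^2;\mathbb R)$.

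**Lemma 15 (Random Windows).** *There is a random function $U\in\mathcal P$ with at most $4m^2$ neurons such that*
$$\mathbb EU=\phi,\qquad\|U\|_*\le C,\qquad(\mathbb E\|U\|_{L^p}^p)^{1/p}\le(1+C/m)\|\phi\|_{L^p}.$$

*Proof.* Choose a real even function $\chi\in C_c^\infty(-2,2)$ that equals $1$ on $[-1,1]$, and define the real function $\eta$ by $\hat\eta=\chi/\hat\psi$. By (2) we have $\hat\psi\in H^3$, and hence $\hat\eta\in H^3$. The Cauchy–Schwarz inequality gives $\langle\cdot\rangle^2\eta\in L^1$.

Use a smooth dyadic partition in frequency to write $\phi=\sum_{j\ge0}\phi_j$, where $\phi_j$ is real and $\hat\phi_j$ is supported in $[-2^j,2^j]$. Since $\phi$ is a Schwartz function, $\|\langle\cdot\rangle^2\phi_j\|_{L^1}$ decays faster than every power of $2^{-j}$.

Put $\psi_j=2^j\psi(2^j\cdot)$, $\eta_j=2^j\eta(2^j\cdot)$ and $a_j=\phi_j*\eta_j$. As $\hat\eta_j\hat\psi_j=1$ on $[-2^j,2^j]$, we obtain
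$$\phi(t)=\sum_{j\ge0}\int a_j(b)\,\psi_j(t-b)\,db .$$
Moreover,
$$\|\psi_j(\cdot-b)\|_*\le C2^{j(\ell+1)}\langle b\rangle^2,\qquad\|\langle\cdot\rangle^2a_j\|_{L^1}\le C\|\langle\cdot\rangle^2\phi_j\|_{L^1}.$$
In particular, $M=\sum_j\int2^{j(\ell+1)}\langle b\rangle^2|a_j(b)|\,db$ is finite. Draw $(j,b)$ with density $2^{j(\ell+1)}\langle b\rangle^2|a_j(b)|/M$, and set
$$Z=M\operatorname{sign}(a_j(b))\,2^{-j(\ell+1)}\langle b\rangle^{-2}\,\psi_j(\cdot-b).$$
Then $\mathbb EZ=\phi$ and $\|Z\|_*\le C$. Let $U$ be the average of $m^2$ independent copies of $Z$. Proposition 9 gives $(\mathbb E\|U-\phi\|_{L^p}^p)^{1/p}\le C/m$, and the three claims follow. ∎

**Theorem 16 (General Approximation Rate).** *Every $f\in\mathcal B^m_{\ell+1}$ belongs to $W^{\ell,p}_u$, and for all $N\ge1$,*
$$\inf_{F\in\mathcal N_{L,N}}\|f-F\|_{W^{\ell,p}_u}\le C\,d^{\frac52+\frac\ell p}\Big(\frac{\Gamma_L}N\Big)^{1/2}\kappa\,\|f\|_{\mathcal B^m_{\ell+1}}.$$

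*Proof.* We write $f$ as the mean of a random product of shallow networks, bound the $p$-th moment of this product, and realize an empirical mean by Lemma 12.

*Step 1: Representation.* As in Siegel and Xu (2020) and Abdeljawad and Dittrich (2024), we express plane waves through shifted neurons:
$$e^{is}=\frac1{\hat\psi(1)}\int_{\mathbb R}\psi(s+b)e^{-ib}\,db.$$
We may assume $f\ne0$. Take a representation (1), write $d\mu=e^{i\vartheta}d|\mu|$, and put $K=\int\langle\xi\rangle^{\ell+1}d|\mu|$.

Draw $(y,\xi)$ from the probability measure $\langle\xi\rangle^{\ell+1}|\mu|/K$. Given $\xi$, draw $b$ from the Cauchy density $\big(\pi\langle\xi\rangle(1+b^2/\langle\xi\rangle^2)\big)^{-1}$. Independently of these, draw independent copies $U_1,\dots,U_m$ of the window from Lemma 15. Define
$$A(x)=\frac{\pi K}{\langle\xi\rangle^{\ell}}\Big(1+\frac{b^2}{\langle\xi\rangle^2}\Big)\operatorname{Re}\Big(\frac{e^{i(\vartheta-b)}}{\hat\psi(1)}\Big)\,\psi\big(\xi\cdot(x-y)+b\big)$$
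and
$$X(x)=A(x)\prod_{i=1}^mU_i(x_i-y_i).$$
Averaging over the $U_i$, then over $b$, and then over $(y,\xi)$ gives $\mathbb EX(x)=\operatorname{Re}f(x)=f(x)$.

*Step 2: Moment bound.* Put $s=\xi\cdot(x-y)$ and $e=\xi/\langle\xi\rangle$, so that $|e|\le1$. We have
$$1+b^2/\langle\xi\rangle^2\le2\,(1+s^2/\langle\xi\rangle^2)\,\langle s+b\rangle^2.$$
Together with (2), this gives for $|\beta|\le\ell$
$$|\partial^\beta A(x)|\le CK\Big(1+\sum_{i\le m}(x_i-y_i)^2+(e''\cdot x'')^2\Big).\tag{9}$$

If $m<d$, consider the probability density on $\mathbb R^{d-m}$ proportional to $\langle x''\rangle^{-up}$. Its marginal in any unit direction is proportional to $\langle t\rangle^{-\nu-1}$. The absolute moment of order $2p$ of this marginal is finite for $\nu=2p+1$. It decreases with $\nu$, because increasing $\nu$ multiplies the density by a decreasing function of $|t|$. Thus (8) yields
$$\big\|(e''\cdot x'')^2\langle x''\rangle^{-u}\big\|_{L^p(\mathbb R^{d-m})}\le C\,\|\langle\cdot\rangle^{-u}\|_{L^p(\mathbb R^{d-m})}.\tag{10}$$

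Fix $|\alpha|\le\ell$. Apply the Leibniz rule, (9), and $\langle x\rangle^{-u}\le\langle x''\rangle^{-u}$. This bounds $\langle x\rangle^{-u}|\partial^\alpha X|$ by $CK$ times a sum of at most $2^\ell(m+2)$ terms. Each term is a product of one function of $x''$ and one function of each of $x_1,\dots,x_m$, so its $L^p$ norm factorizes.

The factor in $x''$ is at most the right side of (10). At most $\ell+1$ of the univariate factors involve a derivative or a multiplier $(x_i-y_i)^2$, and their norms are at most $\|U_i\|_*\le C\|\phi\|_{L^p}$. The other factors have norm $\|U_i\|_{L^p}$. By independence and Lemma 15, the $p$-th moment of the norm of each term is at most
$$C(1+C/m)^{mp}\kappa^p\le C\kappa^p.$$
There are at most $(d+1)^\ell$ multi-indices $\alpha$, so
$$\big(\mathbb E\|X\|_{W^{\ell,p}_u}^p\big)^{1/p}\le C\,m\,d^{\ell/p}\kappa K.\tag{11}$$
In particular, $f=\mathbb EX$ lies in $W^{\ell,p}_u$, and its norm satisfies the same bound.

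*Step 3: Sampling.* By Proposition 9 and (11), for every $n\ge1$ there are realizations $X_1,\dots,X_n\in W^{\ell,p}_u$ with
$$\Big\|f-\frac1n\sum_{i=1}^nX_i\Big\|_{W^{\ell,p}_u}\le C\,m\,d^{\ell/p}\kappa K\,n^{-1/2}.$$
Each $X_i$ is a product of $m+1$ shallow networks in $W^{\ell,\infty}$, with at most $4(m^3+1)$ neurons in total. Apply Lemma 12 with $k=\lceil m^{1/(L-1)}\rceil+1$, for which $k^{L-1}\ge m+1$. By (8),
$$m^{1/(L-1)}\le D^{1/(L-1)}+2p+2,$$
and so $2^k\le C\Gamma_L$. Each $X_i$ therefore lies in the closure of $\mathcal N_{L,N_0}$ for an integer $N_0\le Cm^3\Gamma_L$. Placing the networks side by side shows that the average lies in the closure of $\mathcal N_{L,nN_0}$.

If $N\ge N_0$, take $n=\lfloor N/N_0\rfloor\ge N/(2N_0)$. If $N<N_0$, take $F=0$ and use (11). In both cases the error is at most
$$C\,m^{5/2}d^{\ell/p}\kappa K\,(\Gamma_L/N)^{1/2}.$$
Taking the infimum over $\mu$ and using $m\le d$ completes the proof. ∎

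Theorem 2 is the case $u=0$.

### 4.2 The Critical Depth

We now combine the lower and upper bounds for a single target.

**Corollary 17.** *For $0<\varepsilon<1$, let $N_L(\varepsilon)$ be the least $N\ge1$ such that some $F\in\mathcal N_{L,N}$ satisfies $\|\Phi_m-F\|_{W^{\ell,p}_u}\le\varepsilon\|\Phi_m\|_{W^{\ell,p}_u}$. Then*
$$\tfrac12\,\Gamma_L\le N_L(\varepsilon)\le C\,d^{8+\ell}\,\Gamma_L\,\varepsilon^{-2}.$$

*Proof.* Such an $F$ is nonzero and belongs to $L^p_u$, so Theorem 13 gives the lower bound.

For the upper bound, let $Z$ be a centered Gaussian vector in $\mathbb R^m$ with covariance $p^{-1}I$. Integrating first over $x''$ gives $\|\Phi_m\|_{L^p_u}^p=\kappa^p\,\mathbb E\langle Z\rangle^{-\nu}$. By Jensen's inequality, (8) and $p\ge2$,
$$\|\Phi_m\|_{W^{\ell,p}_u}\ge\kappa\,(1+m/p)^{-\nu/(2p)}\ge\kappa\,(2d)^{-3/2}.$$
Since $\|\Phi_m\|_{\mathcal B^m_{\ell+1}}\le1$, Theorem 16 bounds the infimum of the relative error by $Cd^{4+\ell/p}(\Gamma_L/N)^{1/2}$. Choosing $N$ so that this is at most $\varepsilon/2$ gives the claim. ∎

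For $u=0$ this proves Corollary 3, because $2^{d^{1/(L-1)}}$ is polynomially bounded exactly when $d^{1/(L-1)}=O(\log d)$.

**Remark 18 (The weight determines the depth).** Fix $L\ge2$. For large $d$, choose $u$ so that $up=d+1-\lfloor(\log_2d)^L\rfloor$. Then $D=\lfloor(\log_2d)^L\rfloor$. By Corollary 17, the target $\Phi_m$ is approximated with polynomially many neurons in $L+1$ hidden layers. With $L$ hidden layers, any relative error below $1$ requires at least
$$d^{(1-o(1))(\log_2d)^{1/(L-1)}}$$
neurons. Every fixed depth of at least three is therefore the critical one for some polynomial weight. Such weights lie between the range $(u-r)p>d$ of Abdeljawad and Dittrich (2024), where one hidden layer attains the rate $N^{-1/2}$, and the unweighted norm, where the critical depth is $(1+o(1))\log d/\log\log d$.

## References

A. Abdeljawad and E. Cordero. Time-frequency analysis for neural networks. arXiv:2512.15992, 2025.

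A. Abdeljawad and T. Dittrich. Weighted Sobolev approximation rates for neural networks on unbounded domains. arXiv:2411.04108, 2024.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39:930–945, 1993.

P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5:175–191, 1984.

R. Eldan and O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

L. Gonon, R. Graeber, and A. Jentzen. The necessity of depth for artificial neural networks to approximate certain classes of smooth and bounded functions without the curse of dimensionality. arXiv:2301.08284, 2023.

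K. Gröchenig. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

E. Kushilevitz, N. Linial, Y. Rabinovich, and M. Saks. Witness sets for families of binary vectors. *Journal of Combinatorial Theory, Series A*, 73:376–380, 1996.

H. W. Lin, M. Tegmark, and D. Rolnick. Why does deep and cheap learning work so well? *Journal of Statistical Physics*, 168:1223–1247, 2017.

A. Neufeld and P. Schmocker. Universal approximation results for neural networks with non-polynomial activation function over non-compact domains. arXiv:2410.14759, 2024.

H. D. Nguyen, J. Westerhout, T. Nguyen, and X. Guo. Whole-space approximation and regression with ReLU networks. arXiv:2612.13351, 2026.

D. Pfau, J. S. Spencer, A. G. D. G. Matthews, and W. M. C. Foulkes. Ab initio solution of the many-electron Schrödinger equation with deep neural networks. *Physical Review Research*, 2:033429, 2020.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique, 1981.

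D. Rolnick and M. Tegmark. The power of deeper networks for expressing natural functions. *ICLR*, 2018.

I. Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

J. W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. *Neural Networks*, 128:313–321, 2020.

T. D. H. van Nuland. Noncompact uniform universal approximation. *Neural Networks*, 173:106181, 2024.

G. Vardi and O. Shamir. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

V. Vlačić and H. Bölcskei. Affine symmetries and neural network identifiability. *Advances in Mathematics*, 376, 2021.

M.-X. Wang and Y. Qu. Approximation capabilities of neural networks on unbounded domains. *Neural Networks*, 145, 2022.
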